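\documentclass{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Mean Field Analysis of Neural Networks:\\ A Short Proof of the Central Limit Theorem}
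\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the central limit theorem of Sirignano and Spiliopoulos for a neural network with one hidden layer of $N$ units trained by stochastic gradient descent. Up to an error of order $N^{-1/2}$, the fluctuation process is a fixed continuous linear function of a sum of independent random variables, so the theorem follows from the continuous mapping theorem. One deterministic lemma, which turns a linear transport equation into an ordinary differential equation, yields the moment bound, the continuity of the map, and existence and uniqueness for the limiting stochastic partial differential equation. The assumptions are unchanged. For inputs in $\R^d$, the required Sobolev index drops from $3\ceil{\frac{d+1}{2}}+7$ to $\floor{\frac{d+1}{2}}+7$.
\end{abstract}

\section{Introduction}

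The hidden units of a wide neural network behave during training like a system of interacting particles. When the number of units and the number of stochastic gradient descent steps grow proportionally, the empirical distribution of the parameters approaches the solution of a deterministic nonlinear equation \cite{LLN,MMN,RVE}. Sirignano and Spiliopoulos \cite{CLT} proved the accompanying central limit theorem (CLT): the rescaled deviation from this limit converges to a Gaussian process that solves a linear stochastic partial differential equation (SPDE). This paper gives a simpler proof of their theorem.

The proof in \cite{CLT} follows the Hilbert space compactness method of Fernandez and M\'el\'eard \cite{FM}. It bounds the fluctuations by coupling the network to independent particles, expanding a squared Sobolev norm, and applying a commutator estimate. It then verifies a tightness criterion through a chain of Hilbert--Schmidt embeddings, shows that limit points are continuous and solve the SPDE, and proves uniqueness by a second energy estimate. Descours, Guillin, Michel and Nectoux \cite{DGMN} use the same scheme to treat mini-batches and added noise. These are the only proofs of the theorem that we know of, and later work such as \cite{GGK,DGLMNS,DL} takes their conclusions as an input. Fluctuations of the gradient flow, where the initialization is the only source of randomness, are studied in \cite{CRBV}; the prototype for that setting is the work of Braun and Hepp \cite{BH}.

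Our proof needs none of the steps just listed. The drift of the fluctuation process is exactly the sum of a transport term with a deterministic velocity and a nonlocal term. The nonlocal term contains the random empirical measure, but it is a bounded operator with a bound that holds for \emph{every} probability measure. Composing with the flow of the velocity removes the transport term and leaves a linear ordinary differential equation with bounded coefficients. This is Lemma \ref{L:Linear}, and it applies path by path. Used with the empirical measure, it bounds the fluctuations. Used with the mean-field limit, it writes them as a continuous function of a sum of independent terms plus a small error. Used with zero forcing, it gives uniqueness.

The individual devices are known. Deriving a CLT from the continuity of a linear solution map is Kurtz's method for density dependent Markov chains \cite[Chapter 11]{EK}. For infinite-server queues, Reed and Talreja \cite{RT} apply it to distribution-valued processes, and Decreusefond and Moyal \cite{DM} work with the explicit solution of a transport equation. The splitting of the drift is routine for mean-field models, as is duality with a backward equation; see \cite{PW} for a recent CLT for interacting diffusions that uses both. For neural networks, the closest work is \cite{DGLMNS}, which starts from the CLT and computes the covariance of the limit from a backward transport equation dual to our equation (\ref{Eq:Linear}). That paper also points out that, in the compactness approach, independence of the initial condition and the limiting noise needs its own argument. Below, the two are independent before the limit is taken.

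We keep the model and notation of \cite{CLT}. For an input $x\in\R^d$, the network returns
\[
g^N_\theta(x)=\frac1N\sum_{i=1}^N c^i\sigma(w^i\cdot x),\qquad (c^i,w^i)\in\R\times\R^d .
\]
Given a learning rate $\alpha>0$ and samples $(x_k,y_k)$, stochastic gradient descent updates the parameters $\theta=(c^i,w^i)_{i\le N}$ by
\begin{equation}\label{Eq:SGD}
\begin{aligned}
c^i_{k+1}&=c^i_k+\frac{\alpha}{N}\big(y_k-g^N_{\theta_k}(x_k)\big)\,\sigma(w^i_k\cdot x_k),\\
w^i_{k+1}&=w^i_k+\frac{\alpha}{N}\big(y_k-g^N_{\theta_k}(x_k)\big)\,c^i_k\,\sigma'(w^i_k\cdot x_k)\,x_k .
\end{aligned}
\end{equation}
Write $z=(c,w)$, let $\nabla$ be the gradient in $z$, and set
\[
\nu^N_k=\frac1N\sum_{i=1}^N\delta_{z^i_k},\qquad \mu^N_t=\nu^N_{\floor{Nt}} .
\]
The action of a measure or distribution $u$ on a function $f$ is written $\la f,u\ra$. We fix $0<T<\infty$ and denote by $D_E([0,T])$ the Skorokhod space of c\`adl\`ag paths in $E$.

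\begin{assumption}\label{A:Main}
The following conditions hold throughout.
\begin{itemize}
\item $\sigma\in C_b^\infty(\R)$.
\item The samples $(x_k,y_k)$ are i.i.d., and their law $\pi$ has compact support.
\item The initial parameters $z^i_0$ are i.i.d.\ and independent of the samples, and their law $\bar\mu_0$ has compact support.
\end{itemize}
\end{assumption}

\subsection{Law of Large Numbers}

The centering in the CLT is defined by the following result. Let $E$ be the space of probability measures on $\R^{1+d}$ with the weak topology.

\begin{theorem}[\cite{LLN}]\label{T:LLN}
Under Assumption \ref{A:Main}, $\mu^N$ converges in distribution in $D_E([0,T])$ to a deterministic path $\bar\mu$, and for all $f\in C_b^2(\R^{1+d})$
\begin{equation}\label{Eq:LLN}
\la f,\bar\mu_t\ra=\la f,\bar\mu_0\ra+\alpha\int_0^t\!\!\int\mathcal R_{x,y,\bar\mu_s}[f]\,\pi(dx,dy)\,ds,
\end{equation}
where $\mathcal R_{x,y,\mu}[f]=\big(y-\la c\sigma(w\cdot x),\mu\ra\big)\la\nabla(c\sigma(w\cdot x))\cdot\nabla f,\mu\ra$.
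\end{theorem}

We use this theorem only to know that $\bar\mu$ solves (\ref{Eq:LLN}) and to locate its support.

\subsection{Main Result: A Central Limit Theorem}

The object of study is
\[
\eta^N_t=\sqrt N\,(\mu^N_t-\bar\mu_t).
\]
By Lemma \ref{L:Support} below, there is a deterministic compact set $K$ that carries $\mu^N_t$ and $\bar\mu_t$ for all $N$ and $t\le T$. Fix any such $K$ and any bounded open set $\Theta\supset K$, for instance the cube chosen in \cite{CLT}. Let $W^{-J,2}$ be the dual of the Sobolev space $W^{J,2}_0(\Theta)$.

\begin{theorem}\label{T:CLT}
Let Assumption \ref{A:Main} hold and let $J\ge\floor{\frac{d+1}{2}}+7$ be an integer. Then $\{\eta^N\}_{N\in\mathbb N}$ is relatively compact in $D_{W^{-J,2}}([0,T])$ and converges there in distribution to a continuous mean-zero Gaussian process $\bar\eta$. Almost surely, $\bar\eta$ is supported in $K$ and bounded in $W^{-J+1,2}$, and for all $t\le T$ and $f\in W_0^{J,2}(\Theta)$
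\begin{equation}\label{Eq:SPDE}
\begin{aligned}
\la f,\bar\eta_t\ra=\la f,\bar\eta_0\ra
&+\int_0^t\!\!\int\alpha\big(y-\la c\sigma(w\cdot x),\bar\mu_s\ra\big)\la\nabla(c\sigma(w\cdot x))\cdot\nabla f,\bar\eta_s\ra\,\pi(dx,dy)\,ds\\
&-\int_0^t\!\!\int\alpha\la c\sigma(w\cdot x),\bar\eta_s\ra\la\nabla(c\sigma(w\cdot x))\cdot\nabla f,\bar\mu_s\ra\,\pi(dx,dy)\,ds+\la f,\bar M_t\ra .
\end{aligned}
\end{equation}
Here $\bar M$ is a continuous mean-zero Gaussian process with independent increments, independent of $\bar\eta_0$, and
\begin{align}
\Cov\big[\la f_1,\bar\eta_0\ra,\la f_2,\bar\eta_0\ra\big]&=\la f_1f_2,\bar\mu_0\ra-\la f_1,\bar\mu_0\ra\la f_2,\bar\mu_0\ra,\label{Eq:Cov0}\\
\Cov\big[\la f_1,\bar M_t\ra,\la f_2,\bar M_t\ra\big]&=\alpha^2\int_0^t\Cov_{(x,y)\sim\pi}\big[\mathcal R_{x,y,\bar\mu_s}[f_1],\mathcal R_{x,y,\bar\mu_s}[f_2]\big]\,ds.\label{Eq:CovM}
\end{align}
The solution of (\ref{Eq:SPDE}) in $W^{-J,2}$ is unique, both pathwise and in law.
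\end{theorem}

This contains Theorem 1.5 of \cite{CLT}, which is stated for $J\ge3\ceil{\frac{d+1}{2}}+7$.

\begin{remark}\label{R:Solution}
The function $c\sigma(w\cdot x)$ does not vanish at $\partial\Theta$, so its pairing with $u\in W^{-J,2}$ needs a convention. If $u$ has compact support in $\Theta$, the pairing is defined by inserting any smooth cutoff equal to one near that support. Accordingly, a \emph{solution in $W^{-J,2}$} is a process whose paths are almost surely integrable in $W^{-J,2}$, supported in some compact subset of $\Theta$, and satisfy (\ref{Eq:SPDE}) for all $t\le T$ and $f\in C_c^\infty(\Theta)$. The uniqueness proof in \cite[Section 6]{CLT} relies on the same support property. If one instead writes a fixed cutoff into every occurrence of $c\sigma(w\cdot x)$, our proof gives uniqueness with no condition on the support.
\end{remark}

\subsection{Outline of Paper}

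Section \ref{S:Sobolev} fixes the function spaces, and Section \ref{S:Prelim} writes down the equation for $\eta^N$. Section \ref{S:Linear} contains the deterministic lemma. Section \ref{S:Linearization} uses it to reduce $\eta^N$ to a sum of independent terms, whose limit is found in Section \ref{S:Noise}. Theorem \ref{T:CLT} is deduced in Section \ref{S:Proof}, and Section \ref{S:Conclusion} concludes.

\section{Sobolev Spaces}\label{S:Sobolev}

The letter $C$ stands for deterministic constants. They may depend on the data of the problem, on $T$ and on the Sobolev indices, but not on $N$, on time, or on $(x,y)\in\supp\pi$. We first check that a bounded domain suffices.

\begin{lemma}\label{L:Support}
There is a compact set $K\subset\R^{1+d}$ such that, almost surely, $\mu^N_t(K)=\bar\mu_t(K)=1$ for all $N$ and $t\le T$.
\end{lemma}

\begin{proof}
Let $a_k=1+\max_i|c^i_k|$. Then $|y_k-g^N_{\theta_k}(x_k)|\le Ca_k$, so (\ref{Eq:SGD}) gives $a_{k+1}\le(1+C/N)a_k$ and $|w^i_{k+1}-w^i_k|\le Ca_k^2/N$. Hence all $z^i_k$ with $k\le NT$ lie in a fixed compact set $K$. The paths of measures carried by $K$ form a closed subset of $D_E([0,T])$, which therefore contains $\bar\mu$.
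\end{proof}

For an integer $j\ge0$, the space $W^{j,2}_0=W_0^{j,2}(\Theta)$ is the completion of $C_c^\infty(\Theta)$ under $\norm{f}_j^2=\sum_{|\gamma|\le j}\int_\Theta|\partial^\gamma f|^2dz$. Its dual $W^{-j,2}$ is a separable Hilbert space of distributions, with norm $\norm{\cdot}_{-j}$. If $k>j$, then $\norm{\cdot}_{-k}\le\norm{\cdot}_{-j}$, and the inclusion $W^{-j,2}\subset W^{-k,2}$ is compact by Rellich's theorem. Set
\[
L=\floor{\tfrac{d+1}{2}}+3,
\]
so that the hypothesis of Theorem \ref{T:CLT} reads $J\ge L+4$. Let $\cP(K)$ be the set of probability measures on $K$. The Sobolev embedding $W^{j,2}_0\subset C_b^r(\R^{1+d})$, valid for $j>\frac{d+1}{2}+r$, gives
\begin{equation}\label{Eq:Sobolev}
\norm{f}_{C^2_b}\le C\norm{f}_L,\qquad \norm{\mu}_{-(L-1)}\le C\quad\text{for }\mu\in\cP(K).
\end{equation}
Both embedding theorems can be found in \cite{Adams}.

For a path $u$ we write $\norm{u}_{-j,T}=\sup_{t\le T}\norm{u_t}_{-j}$. Integrals of distributions are Bochner integrals. By separability, measurability and identities between such integrals can be checked on test functions in $C_c^\infty(\Theta)$. Finally, for square integrable martingale differences $X_k$ in a separable Hilbert space, Doob's inequality and orthogonality give
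\begin{equation}\label{Eq:Doob}
\E\max_{l\le n}\Big\lVert\sum_{k<l}X_k\Big\rVert^2\le4\sum_{k<n}\E\norm{X_k}^2 .
\end{equation}

\section{Preliminary Calculations}\label{S:Prelim}

Choose $b\in C_c^\infty(\Theta)$ equal to one near $K$, and define
\[
\phi_x(z)=b(z)\,c\sigma(w\cdot x),\qquad \la f,\cG_xu\ra=\la\nabla\phi_x\cdot\nabla f,u\ra .
\]
Each derivative of $\phi_x$ is bounded uniformly over the support of $\pi$. So for every $j\ge0$
\begin{equation}\label{Eq:Basic}
|\la\phi_x,u\ra|\le C\norm{u}_{-j},\qquad\norm{\cG_xu}_{-j-1}\le C\norm{u}_{-j}.
\end{equation}
The effect of one sample on a measure $\mu\in\cP(K)$, and its average, are described by
\[
F_{x,y}(\mu)=\alpha\big(y-\la\phi_x,\mu\ra\big)\cG_x\mu,\qquad F(\mu)=\int F_{x,y}(\mu)\,\pi(dx,dy).
\]
Thus $\la f,F_{x,y}(\mu)\ra=\alpha\mathcal R_{x,y,\mu}[f]$. For $\mu,\mu'\in\cP(K)$ we have the identity
\begin{equation}\label{Eq:Split}
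F_{x,y}(\mu)-F_{x,y}(\mu')=\alpha\big(y-\la\phi_x,\mu'\ra\big)\cG_x(\mu-\mu')-\alpha\la\phi_x,\mu-\mu'\ra\,\cG_x\mu ,
\end{equation}
and, by (\ref{Eq:Sobolev}) and (\ref{Eq:Basic}), the bounds
\begin{equation}\label{Eq:F}
\norm{F_{x,y}(\mu)}_{-L}\le C,\qquad\norm{F_{x,y}(\mu)-F_{x,y}(\mu')}_{-L-2}\le C\norm{\mu-\mu'}_{-L-1}.
\end{equation}
Equation (\ref{Eq:LLN}) says that $\bar\mu_t=\bar\mu_0+\int_0^tF(\bar\mu_s)ds$. In particular, $\bar\mu$ is a Lipschitz path in $W^{-L,2}$.

The two terms in (\ref{Eq:Split}) give rise to a transport operator and a bilinear nonlocal operator,
\[
\cA_tu=\alpha\int\big(y-\la\phi_x,\bar\mu_t\ra\big)\cG_xu\,\pi(dx,dy),\qquad
\cB(u,m)=-\alpha\int\la\phi_x,u\ra\,\cG_xm\,\pi(dx,dy).
\]
By (\ref{Eq:Basic}), for all $j,k\ge0$,
\begin{equation}\label{Eq:AB}
\norm{\cA_tu}_{-j-1}\le C\norm{u}_{-j},\qquad\norm{\cB(u,m)}_{-j-1}\le C\norm{u}_{-k}\norm{m}_{-j}.
\end{equation}
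The index $k$ is arbitrary because $\cB$ only tests $u$ against smooth functions.

The sampling noise is
\[
M^N_t=\frac1{\sqrt N}\sum_{k<\floor{Nt}}\Delta_k(\nu^N_k),\qquad\text{where }\Delta_k(\mu)=F_{x_k,y_k}(\mu)-F(\mu).
\]
Let $\mathcal F_k$ be generated by the initial parameters and the samples with index less than $k$. Since $(x_k,y_k)$ is independent of $\mathcal F_k$, we have $\E[\Delta_k(\mu)\mid\mathcal F_k]=0$ for every $\mathcal F_k$-measurable $\mu\in\cP(K)$.

\begin{lemma}\label{L:Prelimit}
There is a c\`adl\`ag process $r^N$ with $\norm{r^N}_{-L,T}\le CN^{-1/2}$ such that
\begin{equation}\label{Eq:Prelimit}
\eta^N_t=\eta^N_0+M^N_t+r^N_t+\int_0^t\big[\cA_s\eta^N_s+\cB(\eta^N_s,\mu^N_s)\big]ds .
\end{equation}
\end{lemma}

\begin{proof}
For $k<\floor{NT}$, the update (\ref{Eq:SGD}) reads
\[
z^i_{k+1}-z^i_k=\frac\alpha N\big(y_k-\la\phi_{x_k},\nu^N_k\ra\big)\nabla\phi_{x_k}(z^i_k),
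\]
and this vector has length at most $C/N$. Apply Taylor's formula to $f(z^i_{k+1})-f(z^i_k)$, average over $i$, and use (\ref{Eq:Sobolev}). The result is
\[
\nu^N_{k+1}-\nu^N_k=\frac1NF(\nu^N_k)+\frac1N\Delta_k(\nu^N_k)+\rho_k,\qquad\norm{\rho_k}_{-L}\le CN^{-2}.
\]
Summing over $k<\floor{Nt}$, subtracting the equation for $\bar\mu$ and multiplying by $\sqrt N$ gives
\[
\eta^N_t=\eta^N_0+M^N_t+r^N_t+\int_0^t\sqrt N\big[F(\mu^N_s)-F(\bar\mu_s)\big]ds,
\]
with $r^N_t=\sqrt N\sum_{k<\floor{Nt}}\rho_k-\sqrt N\int_{\floor{Nt}/N}^tF(\mu^N_s)ds$. The bound on $r^N$ follows from (\ref{Eq:F}). Identity (\ref{Eq:Split}) with $\mu=\mu^N_s$ and $\mu'=\bar\mu_s$ turns the integrand into the one in (\ref{Eq:Prelimit}).
\end{proof}

\section{Existence and Uniqueness for the Linear Evolution Equation}\label{S:Linear}

This section is deterministic. Call a path on $[0,T]$ \emph{admissible} if it is bounded and measurable in $W^{-k,2}$ for some $k$.

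\begin{lemma}\label{L:Linear}
Let $j\ge L$, let $\zeta$ be a bounded measurable path in $W^{-j,2}$, and let $m$ be a measurable path in $\cP(K)$. The equation
\begin{equation}\label{Eq:Linear}
u_t=\zeta_t+\int_0^t\big[\cA_su_s+\cB(u_s,m_s)\big]ds,\qquad t\le T,
\end{equation}
has exactly one admissible solution. The difference $u-\zeta$ is continuous in $W^{-j-2,2}$, and
\begin{equation}\label{Eq:Stability}
\norm{u-\zeta}_{-j-1,T}\le C\int_0^T\norm{\zeta_s}_{-j}\,ds
\end{equation}
with $C$ independent of $\zeta$ and $m$.
\end{lemma}

\begin{proof}
We have $\la f,\cA_tu\ra=\la v_t\cdot\nabla f,u\ra$ for the vector field
\[
v_t(z)=\alpha\int\big(y-\la\phi_x,\bar\mu_t\ra\big)\nabla\phi_x(z)\,\pi(dx,dy).
\]
This field vanishes outside $\supp b$, and it is continuous in $(t,z)$ together with all its $z$-derivatives. Let $\Phi_t$ be its flow: $\partial_t\Phi_t=v_t\circ\Phi_t$ and $\Phi_0(z)=z$. By smooth dependence on initial conditions, $\Phi_t$ is a diffeomorphism of $\Theta$ that fixes every point outside $\supp b$, and $\Phi_t$, $\Phi_t^{-1}$ and all their $z$-derivatives are $C^1$ in $(t,z)$. The chain rule and a change of variables give $\norm{f\circ\Phi_t^{\pm1}}_k\le C\norm{f}_k$. Hence the mutually inverse operators $P_t$ and $P_t^{-1}$ defined by
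\[
\la f,P_t^{\pm1}u\ra=\la f\circ\Phi_t^{\pm1},u\ra
\]
are bounded on each $W^{-k,2}$, uniformly in $t\le T$.

For $f\in C_c^\infty(\Theta)$, the curves $t\mapsto f\circ\Phi_t^{\pm1}$ are $C^1$ in every $W^{k,2}_0$, and
\[
\partial_t(f\circ\Phi_t)=(v_t\cdot\nabla f)\circ\Phi_t,\qquad\partial_t(f\circ\Phi_t^{-1})=-v_t\cdot\nabla(f\circ\Phi_t^{-1}).
\]
The second formula comes from differentiating $(f\circ\Phi_t^{-1})\circ\Phi_t=f$. Call $h$ a \emph{primitive} if $h_t=\int_0^t\dot h_s\,ds$ with $\dot h$ admissible. For such $h$, the product rule applied to $\la f\circ\Phi_t^{\pm1},h_t\ra$ yields
\begin{equation}\label{Eq:Product}
P_th_t=\int_0^t\big[P_s\dot h_s+\cA_sP_sh_s\big]ds,\qquad P_t^{-1}h_t=\int_0^tP_s^{-1}\big[\dot h_s-\cA_sh_s\big]ds .
\end{equation}
So $h\mapsto(P_th_t)_{t\le T}$ is a bijection of the set of primitives.

If $u$ is an admissible solution of (\ref{Eq:Linear}), then $u-\zeta$ is a primitive by (\ref{Eq:AB}). We therefore lose no solutions by writing $u_t=\zeta_t+P_th_t$ with $h$ a primitive. By (\ref{Eq:Product}), the term $\cA_sP_sh_s$ then cancels from the two sides of (\ref{Eq:Linear}), and that equation is equivalent to
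\begin{equation}\label{Eq:ODE}
\dot h_t=P_t^{-1}\cB(P_th_t,m_t)+P_t^{-1}\big[\cA_t\zeta_t+\cB(\zeta_t,m_t)\big]\quad\text{for a.e. }t,\qquad h_0=0 .
\end{equation}

Fix $k\ge j+1$. Since $m_t\in\cP(K)$, the bounds (\ref{Eq:Sobolev}) and (\ref{Eq:AB}) give
\[
\norm{\cB(u,m_t)}_{-k}\le\norm{\cB(u,m_t)}_{-L}\le C\norm{u}_{-k}.
\]
Thus (\ref{Eq:ODE}) is a linear ordinary differential equation in $W^{-k,2}$. Its coefficient has operator norm at most $C$, and its source term has norm at most $C\norm{\zeta_t}_{-j}$. Picard iteration gives exactly one solution in $W^{-k,2}$. These spaces increase with $k$, so the solution is the same for all $k\ge j+1$. This proves existence and uniqueness.

Gronwall's inequality with $k=j+1$ gives $\norm{h}_{-j-1,T}\le C\int_0^T\norm{\zeta_s}_{-j}ds$, which implies (\ref{Eq:Stability}). The integrand in (\ref{Eq:Linear}) is then bounded in $W^{-j-2,2}$, so $u-\zeta$ is Lipschitz in that space.
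\end{proof}

Let $S\zeta$ denote the solution of (\ref{Eq:Linear}) for $m=\bar\mu$. The map $S$ is linear.

\begin{corollary}\label{C:Continuity}
For $j\ge L$, the map $S:D_{W^{-j,2}}([0,T])\to D_{W^{-j-2,2}}([0,T])$ is continuous, and it sends continuous paths to continuous paths.
\end{corollary}

\begin{proof}
The path $S\zeta$ is the sum of $\zeta$ and the continuous path $S\zeta-\zeta$, which gives the second claim. Suppose $\zeta^n\to\zeta$ in the Skorokhod topology. Then the $\zeta^n$ are uniformly bounded and converge at almost every time, so $\int_0^T\norm{\zeta^n_s-\zeta_s}_{-j}ds\to0$. By (\ref{Eq:Stability}) applied to $\zeta^n-\zeta$, the paths $S\zeta^n-\zeta^n$ converge uniformly to $S\zeta-\zeta$. This limit is uniformly continuous, so the time changes that give $\zeta^n\to\zeta$ also give $S\zeta^n\to S\zeta$.
\end{proof}

\section{Uniform Bound and Linearization of the Fluctuation Process}\label{S:Linearization}

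Replace the empirical measure in $M^N$ by its limit, and include the initial fluctuation:
\begin{equation}\label{Eq:Z}
Z^N_t=\frac1{\sqrt N}\sum_{i=1}^N\big(\delta_{z^i_0}-\bar\mu_0\big)+\frac1{\sqrt N}\sum_{k<\floor{Nt}}\Delta_k(\bar\mu_{k/N}).
\end{equation}
The first term is $\eta^N_0$. All the summands in (\ref{Eq:Z}) are independent and centered. They are bounded in $W^{-L,2}$ by (\ref{Eq:Sobolev}) and (\ref{Eq:F}), as are the summands of $M^N$. Hence (\ref{Eq:Doob}) gives
\begin{equation}\label{Eq:Moments}
\E\norm{\eta^N_0}_{-L}^2+\E\norm{M^N}_{-L,T}^2+\E\norm{Z^N}_{-L,T}^2\le C .
\end{equation}

\begin{lemma}\label{L:Bound}
We have $\E\norm{\eta^N}_{-L-1,T}^2\le C$.
\end{lemma}

\begin{proof}
By Lemma \ref{L:Prelimit}, each path of $\eta^N$ is an admissible solution of (\ref{Eq:Linear}) with $m=\mu^N$ and $\zeta=\eta^N_0+M^N+r^N$. The constant in (\ref{Eq:Stability}) does not depend on $m$, so
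\[
\norm{\eta^N}_{-L-1,T}\le C\norm{\eta^N_0+M^N+r^N}_{-L,T}.
\]
Square, take expectations, and use (\ref{Eq:Moments}).
\end{proof}

\begin{lemma}\label{L:Linearization}
We have $\eta^N=S(Z^N+e^N)$, where $e^N$ is c\`adl\`ag in $W^{-L-2,2}$ and $\E\norm{e^N}_{-L-2,T}\le CN^{-1/2}$.
\end{lemma}

\begin{proof}
Substitute $\mu^N_s=\bar\mu_s+N^{-1/2}\eta^N_s$ in (\ref{Eq:Prelimit}). This gives the stated identity with
\[
e^N_t=r^N_t+\frac1{\sqrt N}\int_0^t\cB(\eta^N_s,\eta^N_s)\,ds+\frac1{\sqrt N}\sum_{k<\floor{Nt}}\big[\Delta_k(\nu^N_k)-\Delta_k(\bar\mu_{k/N})\big].
\]
We estimate the three terms in the norm $\norm{\cdot}_{-L-2,T}$. The first is at most $CN^{-1/2}$. The second is at most $CN^{-1/2}\norm{\eta^N}^2_{-L-1,T}$ by (\ref{Eq:AB}). The third is a sum of at most $NT$ martingale differences, each of norm at most $CN^{-1}\norm{\eta^N}_{-L-1,T}$ by (\ref{Eq:F}). By (\ref{Eq:Doob}), its second moment is at most $CN^{-1}\E\norm{\eta^N}^2_{-L-1,T}$. Lemma \ref{L:Bound} finishes the proof.
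\end{proof}

\section{Convergence of the Driving Process}\label{S:Noise}

It remains to find the limit of the independent sum $Z^N$. We do this by the usual projection argument, using two textbook facts.

\begin{itemize}
\item[(a)] \emph{Invariance principle in $\R^n$} (a special case of \cite[Theorem 7.1.4]{EK}). For each $N$, let $(X^N_k)_k$ be independent centered random vectors with $|X^N_k|\le CN^{-1/2}$. Suppose that $\sum_{k<\floor{Nt}}\Cov[X^N_k]\to\Gamma(t)$ for all $t\le T$, with $\Gamma$ continuous. Then $\sum_{k<\floor{Nt}}X^N_k$ converges in distribution in $D_{\R^n}([0,T])$ to a continuous mean-zero Gaussian process with independent increments and covariance matrix $\Gamma(t)$.

\item[(b)] \emph{Completeness} \cite[Sections 11.3 and 11.5]{Dudley}. Convergence of laws on a complete separable metric space is metrized by the complete metric
\[
\beta(X,Y)=\sup\big\{|\E\psi(X)-\E\psi(Y)|:\ \norm{\psi}_\infty+\mathrm{Lip}(\psi)\le1\big\}.
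\]
For a separable Hilbert space $H$, this applies to $D_H([0,T])$ with its standard complete metric, which is bounded by the uniform distance \cite[Section 3.5]{EK}.
\end{itemize}

\begin{lemma}\label{L:Noise}
The process $Z^N$ converges in distribution in $D_{W^{-L-2,2}}([0,T])$ to a continuous mean-zero Gaussian process $\bar Z=\bar\eta_0+\bar M$, where $\bar\eta_0$ and $\bar M$ are as described in Theorem \ref{T:CLT}.
\end{lemma}

\begin{proof}
First test (\ref{Eq:Z}) against $f_1,\dots,f_n\in W_0^{L+2,2}$. By the CLT in $\R^n$, the first sum converges to a Gaussian vector with covariance (\ref{Eq:Cov0}). The covariance of the second sum is a Riemann sum for (\ref{Eq:CovM}), whose integrand is continuous in $s$ by (\ref{Eq:F}). So (a) applies to the second sum. The two sums are independent, so they converge jointly to independent limits. Thus $(\la f_a,Z^N\ra)_{a\le n}$ converges in $D_{\R^n}([0,T])$ to a continuous Gaussian process with the asserted law.

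Now let $H=W^{-L-2,2}$, and let $\Pi_n$ be the orthogonal projection onto the first $n$ vectors of an orthonormal basis of $H$. Each coordinate in this basis has the form $\la f,\cdot\ra$ with $f\in W_0^{L+2,2}$, so $\Pi_nZ^N$ converges in distribution for every $n$. The unit ball of $W^{-L,2}$ is relatively compact in $H$, and $\Pi_n$ tends to the identity uniformly on compact sets. Hence $\norm{u-\Pi_nu}_{-L-2}\le\epsilon_n\norm{u}_{-L}$ with $\epsilon_n\to0$. By (\ref{Eq:Moments}),
\[
\beta(Z^N,\Pi_nZ^N)\le\E\norm{Z^N-\Pi_nZ^N}_{-L-2,T}\le C\epsilon_n .
\]
It follows that $\limsup_{N,N'\to\infty}\beta(Z^N,Z^{N'})\le2C\epsilon_n$ for every $n$. By (b), $Z^N$ converges in distribution to some $\bar Z$ in $D_H([0,T])$.

The first paragraph identifies the law of $(\la f_a,\bar Z\ra)_{a\le n}$ for any $f_1,\dots,f_n$. In particular, all coordinates of $\bar Z$ are almost surely continuous, so the c\`adl\`ag path $\bar Z$ has no jumps. Take $\bar\eta_0=\bar Z_0$ and $\bar M=\bar Z-\bar Z_0$.
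\end{proof}

\section{Proof of the Main Result}\label{S:Proof}

\begin{proof}[Proof of Theorem \ref{T:CLT}]
\emph{Convergence.} By Lemmas \ref{L:Linearization} and \ref{L:Noise}, $Z^N+e^N$ converges in distribution to $\bar Z$ in $D_{W^{-L-2,2}}([0,T])$. Corollary \ref{C:Continuity} and the continuous mapping theorem give
\[
\eta^N=S(Z^N+e^N)\ \xrightarrow{\ d\ }\ \bar\eta:=S\bar Z
\]
in $D_{W^{-L-4,2}}([0,T])$, and hence in $D_{W^{-J,2}}([0,T])$ for every $J\ge L+4$. A convergent sequence is relatively compact. The limit is a continuous linear image of the continuous mean-zero Gaussian process $\bar Z$, so it is mean-zero Gaussian, and its paths are continuous by Corollary \ref{C:Continuity}. Paths supported in $K$ form a closed set containing every $\eta^N$, so $\bar\eta$ is almost surely supported in $K$.

\emph{The equation.} By definition, $\bar\eta$ solves (\ref{Eq:Linear}) with $m=\bar\mu$ and $\zeta=\bar\eta_0+\bar M$. By (\ref{Eq:Stability}), it is bounded in $W^{-L-3,2}\subset W^{-J+1,2}$. Therefore (\ref{Eq:Linear}) holds in $W^{-J,2}$ and may be tested against any $f\in W_0^{J,2}$. Since $\bar\eta$ and $\bar\mu$ are supported in $K$, the cutoff $b$ has no effect, and we obtain (\ref{Eq:SPDE}).

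\emph{Uniqueness.} Take two solutions in the sense of Remark \ref{R:Solution} with the same $\bar\eta_0$ and $\bar M$. Fix a sample point and let $u$ be their difference. The cutoff in Section \ref{S:Prelim} was arbitrary, so we may choose it equal to one near $K$ and near the supports of both paths. Then $u$ solves (\ref{Eq:Linear}) with $m=\bar\mu$ and $\zeta=0$. It is admissible, because (\ref{Eq:AB}) gives $\norm{u}_{-J-1,T}\le C\int_0^T\norm{u_s}_{-J}ds<\infty$. Lemma \ref{L:Linear} shows that $u=0$. Every solution thus equals $S(\bar\eta_0+\bar M)$ almost surely, which also determines its law.
\end{proof}

\section{Conclusion}\label{S:Conclusion}

The CLT for a single-layer network trained by stochastic gradient descent reduces to a linear ordinary differential equation and an invariance principle for independent summands. The reduction is quantitative. Lemma \ref{L:Linearization} and (\ref{Eq:Stability}) give
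\[
\E\sup_{t\le T}\Big\lVert\mu^N_t-\bar\mu_t-\frac1{\sqrt N}(SZ^N)_t\Big\rVert_{-L-3}\le\frac CN .
\]
To first order, each initial parameter and each training sample makes its own independent contribution to the trained network, and the deterministic map $S$ carries these contributions forward in time.

\end{document}
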